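# Near-Optimal Value of Information in Graphical Models of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations are costly, a decision maker must choose which ones to make. Krause and Guestrin (2009) gave dynamic programs for this problem on chains and proved it $\mathbf{NP^{PP}}$-hard on polytrees. We show that it has a polynomial-time approximation scheme on every graphical model with bounded treewidth and bounded observation costs. The scheme allows arbitrary decision-theoretic rewards and needs no submodularity. It achieves a $1-\varepsilon$ fraction of the optimal value, both for subset selection and for fully adaptive plans under an expected budget. Under a hard budget $B$, adaptive plans lose a further additive term proportional to $1/B$.

Under standard assumptions, the exponent of our running time for subset selection is optimal, and the additive term cannot be removed. We also show that the known recursion for budgeted conditional planning on chains is not optimal in the smoothing setting, and that this problem is $\mathbf{NP}$-hard.

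As applications, we obtain guarantees for scheduling several correlated sensors, and a quasi-polynomial scheme for choosing which noisy emissions of an observable hidden Markov model to read.

## 1. Introduction

The value of an observation is the improvement it brings to later decisions (Howard, 1966). Choosing observations by this criterion is difficult because they can complement each other: two readings may be useless separately and decisive together. Greedy selection can therefore fail completely.

As a running example, consider a building with a few temperature sensors whose readings are correlated across rooms and over time. Each reading drains a battery. We want to spend a limited number of readings on deciding which rooms were overheated, and when. We may fix the readings in advance (*subset selection*) or let each choice depend on earlier outcomes (*conditional planning*).

Krause and Guestrin (2009) treated a single sensor by dynamic programming. They proved that exact optimization is $\mathbf{NP^{PP}}$-hard for polytrees and for two coupled sensors, and asked for approximation algorithms with guarantees. Their reductions use variables that cannot be observed at all. In the running example, every variable can be observed at a comparable price. We show that this suffices for near-optimal planning on all models of bounded treewidth. We know of no earlier constant-factor guarantee for general decision-theoretic rewards, even on trees with unit costs.

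The main idea is to spend an $\varepsilon$ fraction of the budget on creating conditional independence. Any plan can be supplemented with a few observations so that, at every moment, each unobserved part of the model depends on only a bounded number of observed values. We can then optimize exactly over such plans.

Our contributions are as follows.

- We give approximation schemes for subset selection and conditional planning on models of bounded treewidth (Theorems 4–6).
- We show that exact conditional planning is $\mathbf{NP}$-hard already on chains. This corrects the smoothing case of Theorem 2 of Krause and Guestrin (Proposition 8 and Theorem 9).
- We prove lower bounds that explain the form of our guarantees (Theorems 10 and 11).
- We extend the method to online multi-sensor scheduling and to hidden Markov models with noisy sensors (Section 6).

## 2. Problem Statement

Let $X_v$, for $v\in\mathcal V=\{1,\dots,n\}$, be random variables with at most $d\ge2$ values each. Their prior $P$ is proportional to a product of nonnegative rational tables on cliques of a graph $G$. For a Bayesian network, $G$ is the moral graph.

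A *plan* $\pi$ observes variables one at a time, each at most once, and then stops. Its choices may depend on earlier outcomes and on private coins. A *subset*, listed in any order, is a plan that ignores both. Except in Section 6.1, we work in the smoothing setting: observations may be made in any order, and every decision may use all of them.

### 2.1 Optimization Criteria

We are given local rewards $R_j$. Each has a *scope* $D_j$, which is a clique of $G$, and is a convex function of the distribution of $X_{D_j}$. The main example is the decision-theoretic reward
$$R_j(p)=\max_a\sum_x p(x)\,U_j(a,x),$$
where $U_j$ is an arbitrary utility table. Negative entropy and negative variance are also convex. The *value of information* of a plan is $\mathrm{VoI}(\pi)=\sum_j\mathrm{VoI}_j(\pi)$, where
$$\mathrm{VoI}_j(\pi)=\mathbb E\,R_j\big(P(X_{D_j}\mid\text{evidence gathered by }\pi)\big)-R_j\big(P(X_{D_j})\big).$$
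By Jensen's inequality, further observations never decrease $\mathrm{VoI}_j$. In particular, $\mathrm{VoI}_j\ge0$.

Let $W_j$ be a given upper bound on $\max R_j-\min R_j$, and let $W=\sum_jW_j$. We assume that rewards can be evaluated exactly in polynomial time, as is the case for rational utility tables. Running times omit factors polynomial in the input length.

### 2.2 Cost of Selecting Observations

Observing $X_v$ costs a positive integer $\beta_v$, and $\beta(A)=\sum_{v\in A}\beta_v$. For an integer budget $1\le B\le\beta(\mathcal V)$, we consider three optimal values:

- $\mathrm{OPT}_{\rm sub}$, over subsets of cost at most $B$;
- $\mathrm{OPT}_{\rm hard}$, over plans that cost at most $B$ in every run;
- $\mathrm{OPT}_{\rm exp}$, over plans of expected cost at most $B$.

We are also given a tree decomposition $T$ of $G$. Thus each node of the tree $T$ carries a *bag* of variables, each clique lies in some bag, and the bags containing a given variable form a subtree. The *observation width* $\omega$ is the largest cost of a bag. If the treewidth is $w$ and all costs are at most $\kappa$, we can take $\omega\le\kappa(w+1)$. For fixed $w$, such a decomposition can be found in linear time (Bodlaender, 1996).

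Give each variable a *home*, which is a node whose bag contains it. Likewise, give each reward a home whose bag contains its scope. By duplicating bags, we may assume that $T$ has maximum degree three and that each node is the home of at most one variable. Throughout, $0<\varepsilon\le1/5$.

## 3. Decomposing Rewards

Suppose that the set $A$ has been observed. A *region* is a connected component $C$ of $G-A$. Its *boundary* $\partial C\subseteq A$ is the set of its outside neighbors. Its *cell* is the pair $s=(C,y)$, where $y$ is the observed value of $X_{\partial C}$. By the Markov property, the regions are independent given the evidence, and $X_C$ has law $P(X_C\mid y)$.

For $v\in C$, define the *gain*
$$g(s,v)=\sum_{j:\,D_j\cap C\ne\emptyset}\Big(\mathbb E\big[R_j(P(X_{D_j}\mid y,X_v))\,\big|\,y\big]-R_j(P(X_{D_j}\mid y))\Big).$$

**Lemma 1 (Decomposition).** *If the $t$-th observation of $\pi$ is the variable $v_t$ in the cell $s_t$, then $\mathrm{VoI}(\pi)=\mathbb E\sum_tg(s_t,v_t)$.*

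*Proof.* Given the history and the coins, $X_{\mathcal V}$ has law $P(\cdot\mid x_A)$, where $x_A$ is the evidence so far. Observing $v\in C$ does not change the posterior of a scope disjoint from $C$. A scope that meets $C$ is a clique, so it lies in $C\cup\partial C$, whose conditional law depends only on $y$. The expected change in total reward is therefore $g(s,v)$. Sum over the steps. □

On a chain, every boundary has at most two variables, so there are few cells. On a tree, there can already be exponentially many. Call a plan *$K$-local* if, at every moment of every run, all regions have boundaries of size at most $K$. We will show that locality costs little.

A node of $T$ may be *cut* once its whole bag has been observed. Deleting the cut nodes splits $T$ into *pieces*. The bags that meet a connected set of variables form a subtree, which gives the following fact.

> (∗) All bags that meet a region $C$ lie in one piece. This piece contains the homes of the variables of $C$ and of the rewards whose scopes meet $C$.

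**Lemma 2 (Balanced cuts).** *Let the nodes of a tree have nonnegative weights of total $\mu$, and let $r\ge1$ be an integer. One can delete fewer than $r$ nodes so that every remaining component has weight at most $\mu/r$.*

*Proof.* Root the tree. Repeatedly delete a lowest node whose remaining subtree weighs more than $\mu/r$, and set that subtree aside. This can happen fewer than $r$ times. □

**Lemma 3 (Localization).** *Let $L=\lceil\omega/\varepsilon\rceil$ and $K=2L+3\omega$. For every plan $\pi$ there is a $K$-local plan $\pi'$ that, in every run, observes everything that $\pi$ observes and costs at most $1+\varepsilon$ times as much. In particular, $\mathrm{VoI}(\pi')\ge\mathrm{VoI}(\pi)$. If $\pi$ is a subset, so is $\pi'$.*

*Proof.* The plan $\pi'$ simulates $\pi$, starting with no cut nodes. If $\pi$ requests a variable that is already known, $\pi'$ answers from memory. Otherwise it observes the variable and puts a token on its home.

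The *load* of an uncut node is its number of tokens plus $\omega$ times its number of cut neighbors. The load of a piece is the sum of the loads of its nodes. Whenever the load of a piece reaches $2L+2\omega$, the plan $\pi'$ takes the node given by Lemma 2 with $r=2$, observes the rest of its bag, and cuts it. Each resulting piece has load at most $(L+\omega)+\omega$. Other pieces are unaffected. Hence no load ever exceeds $2L+2\omega$.

*Cost.* A piece starts with load at most $L+2\omega$, so it receives at least $L$ new tokens before it is split. Each token is new in only one piece. If $\pi$ makes $m$ requests, there are therefore at most $m/L$ cuts. They cost at most $\omega m/L\le\varepsilon m$, while $\pi$ costs at least $m$.

*Locality.* At any moment, let $C$ be a region, $Q$ its piece, and $u\in\partial C$. The variable $u$ shares a bag with a variable of $C$, so it lies in a bag of $Q$. Suppose that $u$ has no token in $Q$ and is not in a bag that is currently being cut. Since $u$ is observed, it then also lies in a bag outside $Q$, namely its home or a cut bag. The bags containing $u$ form a subtree, so $u$ lies in a cut bag adjacent to $Q$. Bags have at most $\omega$ variables, and thus
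$$|\partial C|\le\mathrm{load}(Q)+\omega\le K.$$

Finally, the cuts depend only on the sequence of requests. If that sequence is fixed, then $\pi'$ is a subset. □

## 4. Efficient Algorithms for Approximating Value of Information

Fix $K$ as in Lemma 3. Call a nonempty connected set $C$ *small* if $|\partial C|\le K$. Call $v\in C$ *admissible* if all components of $C-v$ are small. The $K$-local plans are exactly those that make only admissible observations.

A connected set is determined by its boundary and one of its elements. There are therefore at most $(n+1)^{K+1}d^K$ cells with small regions. We discard those whose boundary value has probability zero. Junction tree inference computes all their gains and conditional probabilities in time $(nd)^{O(\omega/\varepsilon)}$.

### 4.1 Subset Selection

For a subset, the sequence of regions is deterministic. By Lemma 1, observing $v$ in the region $C$ then contributes $\bar g(C,v)=\mathbb E\,g((C,X_{\partial C}),v)$. The best total contribution of admissible observations inside $C$, with budget $k$, satisfies
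$$\Lambda(C,k)=\max\Big\{0,\ \max_{\substack{v\text{ admissible}\\ \beta_v\le k}}\Big[\bar g(C,v)+\max_{\sum_ik_i\le k-\beta_v}\sum_i\Lambda(C_i,k_i)\Big]\Big\}, \tag{1}$$
where the $C_i$ are the components of $C-v$. The inner maximum is a knapsack computation with budgets at most $B\le\omega n$. One more such computation combines the components of $G$. This yields the best $K$-local subset of cost at most $B$.

**Theorem 4 (Subset selection).** *A subset of cost at most $B$ and value at least $(1-\varepsilon)\mathrm{OPT}_{\rm sub}$ can be found in time $(nd)^{O(\omega/\varepsilon)}$.*

*Proof.* If $B<\omega/\varepsilon$, evaluate all feasible subsets. Otherwise let $A$ be optimal. We construct a set $A'$ with
$$\beta(A')\le(1-\varepsilon)B,\qquad\mathrm{VoI}(A')\ge(1-32\varepsilon)\mathrm{VoI}(A).$$
Lemma 3 extends $A'$ to a $K$-local subset of cost at most $B$, and recursion (1) does at least as well. Rescaling $\varepsilon$ then proves the theorem.

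If $\beta(A)\le(1-\varepsilon)B$, take $A'=A$. Otherwise put weight $\beta_v$ on the home of each $v\in A$, and let $\tau=3\varepsilon B$. Every node weighs at most $\omega\le\tau$, and the total weight exceeds $\tau$. Root $T$ at a leaf, and repeatedly detach a lowest subtree of weight at least $\tau$. Nodes have at most two children, so each detached part weighs less than $3\tau$. Merge any remainder into an adjacent part.

We obtain connected parts with weights in $[\tau,4\tau)$. Their number is at least $\beta(A)/(4\tau)\ge1/(16\varepsilon)$. The parts form a tree, so at least half of them have at most two outgoing edges. Each reward has one home and each $\mathrm{VoI}_j(A)$ is nonnegative. Hence one such part $Q$ satisfies
$$\sum_{j\text{ with home in }Q}\mathrm{VoI}_j(A)\le32\varepsilon\,\mathrm{VoI}(A).$$

Let $S$ be the union of the bags at the inner ends of the outgoing edges of $Q$. Form $A'$ from $A$ by removing the variables whose home is in $Q$ and then adding $S$. Then $\beta(A')\le B-\tau+2\omega\le(1-\varepsilon)B$.

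If the home of reward $j$ is outside $Q$, then $S$ separates $D_j$ from $(A\cup S)\setminus A'$. Therefore $\mathrm{VoI}_j(A')=\mathrm{VoI}_j(A\cup S)\ge\mathrm{VoI}_j(A)$. The other rewards have $\mathrm{VoI}_j(A')\ge0$. This gives the required value. □

### 4.2 Conditional Planning with an Expected Budget

Even a local plan can let its behavior in one region depend on everything it has seen elsewhere. By Lemma 1, however, its value and expected cost depend only on the probabilities $f(s,v)$ that it observes $v$ in cell $s$. We optimize these probabilities directly.

Let $p(s\mid s',v')$ be the probability that observing $v'$ in cell $s'$ creates the cell $s$. This does not depend on the rest of the history, because each new boundary is contained in the old boundary together with $v'$. One observation can create several cells. The *initial* cells are those of the components of $G$. Put
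$$\mathrm{in}_f(s)=\mathbf 1[s\text{ is initial}]+\sum_{s',v'}f(s',v')\,p(s\mid s',v').$$
Consider the following linear program, with a variable $f(s,v)\ge0$ for each cell with a small region and each admissible $v$:
$$\max\sum_{s,v}f(s,v)\,g(s,v)\quad\text{subject to}\quad\sum_vf(s,v)\le\mathrm{in}_f(s)\ \text{ for all }s,\qquad\sum_{s,v}f(s,v)\,\beta_v\le B. \tag{2}$$

A solution defines a plan. Keep a list of cells, starting with the initial ones, and repeatedly remove a cell $s$ from it. With probability $f(s,v)/\mathrm{in}_f(s)$, observe $v$ and add the new cells to the list. With the remaining probability, abandon the region of $s$.

**Theorem 5 (Conditional planning, expected budget).** *For any rational $B\ge0$, a plan of expected cost at most $B$ and value at least $(1-\varepsilon)\mathrm{OPT}_{\rm exp}$ can be found in time $(nd)^{O(\omega/\varepsilon)}$. It acts independently on the components of $G$.*

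*Proof.* In any run, a cell is created at most once and used for at most one observation. So the probabilities $f(s,v)$ of a $K$-local plan with expected cost at most $B$ are feasible for (2). By Lemma 1, their objective equals the value of the plan.

Conversely, consider the plan defined by a feasible $f$. It creates $s$ with probability $\mathrm{in}_f(s)$, and hence observes $v$ in $s$ with probability $f(s,v)$. This follows by induction on decreasing region size, since the different ways of creating $s$ are disjoint events. The value and expected cost of the plan are thus those in (2). Its choices in one component use no outcomes or coins from another.

It remains to bound the optimum of (2). Apply Lemma 3 to an optimal plan. Run the result with probability $1/(1+\varepsilon)$, and otherwise observe nothing. This plan is $K$-local, has expected cost at most $B$, and has value at least $\mathrm{OPT}_{\rm exp}/(1+\varepsilon)$. □

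The same proof gives two variants. With $(1+\varepsilon)B$ in place of $B$ in (2), the plan attains at least the full value $\mathrm{OPT}_{\rm exp}$. With the cost moved into the objective, it minimizes expected testing cost plus expected nonnegative decision loss to within a factor $1+\varepsilon$.

### 4.3 Conditional Planning with a Hard Budget

The plan of Section 4.2 may earn most of its value in runs that overspend. To prevent this, we first divide the model into many independent regions, none of which carries much reward.

Suppose that $\varepsilon B\ge2\omega$, and let $r=\lfloor\varepsilon B/(2\omega)\rfloor\ge\varepsilon B/(4\omega)$. Apply Lemma 2 to $T$ twice: once with weights $W_j$ on the homes of the rewards, and once with weights $\beta_v$ on the homes of the variables. Let $Z$ be the union of the bags of all deleted nodes, so that $\beta(Z)\le2r\omega\le\varepsilon B$. By (∗), the regions $C_1,\dots,C_m$ of $Z$ satisfy
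$$\sum_{j:\,D_j\cap C_i\ne\emptyset}W_j\le W/r,\qquad\beta(C_i)\le\beta(\mathcal V)/r. \tag{3}$$

**Algorithm 1 (Planning with a hard budget).**

1. Observe $X_Z=z$.
2. Apply Theorem 5 to the conditional model on $G-Z$, with budget $(1-3\varepsilon)B$. This gives independent plans $\sigma_1,\dots,\sigma_m$ for the regions.
3. For $i=1,\dots,m$: if at most $(1-2\varepsilon)B$ has been spent in $C_1,\dots,C_{i-1}$, run $\sigma_i$, halting it just before its cost would exceed $\varepsilon^3B$.

**Theorem 6 (Conditional planning, hard budget).** *There is a plan, executable in time $(nd)^{O(\omega/\varepsilon)}$, that never spends more than $B$ and has value at least*
$$(1-5\varepsilon)\,\mathrm{OPT}_{\rm hard}-\frac{4\omega W}{\varepsilon^4B}.$$
*The last term can be omitted if $B^2\ge4\omega\beta(\mathcal V)/\varepsilon^4$.*

*Proof.* If $\varepsilon B<2\omega$, the subtracted term is at least $W$, and the empty plan suffices. The condition on $B^2$ fails in this case, since $\beta(\mathcal V)\ge\omega$. Otherwise use Algorithm 1. It spends at most $\varepsilon B+(1-2\varepsilon)B+\varepsilon^3B\le B$.

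Let $\Gamma(z)$ be the optimal value in the conditional model with expected budget $B$. Observing $Z$ and then simulating an optimal hard-budget plan shows that
$$\mathrm{OPT}_{\rm hard}\le\mathrm{VoI}(Z)+\mathbb E\,\Gamma(X_Z). \tag{4}$$

Fix $z$. An optimal plan for $\Gamma(z)$ can be run with probability $1-3\varepsilon$ to meet the smaller budget of step 2. So the values of the $\sigma_i$ sum to at least $(1-\varepsilon)(1-3\varepsilon)\Gamma(z)\ge(1-4\varepsilon)\Gamma(z)$.

Let $\sigma_i'$ be $\sigma_i$ with the halting rule. By Markov's inequality, the halting probabilities sum to at most $\varepsilon^{-3}$. By (3), halting in one region changes the final reward by at most $W/r$. Hence
$$\sum_i\mathrm{VoI}(\sigma_i')\ge(1-4\varepsilon)\Gamma(z)-\frac{W}{\varepsilon^3r}. \tag{5}$$

Let $c_i$ be the cost that $\sigma_i'$ would incur if run. The $c_i$ are independent and lie in $[0,\varepsilon^3B]$. Their sum has mean at most $(1-3\varepsilon)B$ and variance at most $\varepsilon^3B^2$. By Chebyshev's inequality, each $\sigma_i'$ is started with probability at least $1-\varepsilon$. Whether it is started is independent of its own variables and coins, and its value is nonnegative. Step 3 therefore earns at least $1-\varepsilon$ times the left side of (5).

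Averaging over $z$, adding $\mathrm{VoI}(Z)\ge0$, and using (4) and $r\ge\varepsilon B/(4\omega)$ gives the bound. If $B^2\ge4\omega\beta(\mathcal V)/\varepsilon^4$, then (3) gives $\beta(C_i)\le\varepsilon^3B$, so no plan is halted. □

For bounded costs and treewidth, the guarantee is thus purely multiplicative once $B$ is a sufficiently large multiple of $\sqrt n/\varepsilon^2$. For arbitrary budgets we get an additive scheme.

**Corollary 7 (Additive scheme).** *Value at least $\mathrm{OPT}_{\rm hard}-\varepsilon W$ can be achieved within the hard budget in time $(nd)^{O(\omega/\varepsilon^5)}$.*

*Proof.* If $B\le4\omega/\varepsilon^5$, use backward induction on the at most $(nd+1)^B$ states of the evidence. Otherwise Theorem 6 loses at most $6\varepsilon W$. Rescale $\varepsilon$. □

For example, the expected fraction of misclassified variables can be brought within $\varepsilon$ of the best that any adaptive plan achieves with the same budget.

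## 5. Theoretical Limits

All rewards in this section are decision-theoretic and have single variables as scopes. The proofs are in Appendix A.

### 5.1 Complexity of Exact Planning on Chains

Theorem 2 of Krause and Guestrin (2009) states that their smoothing recursion computes an optimal hard-budget plan on a chain, in time polynomial in $n$, $d$ and $B$. After each observation, that recursion divides the remaining budget between the left and right sub-chains. An optimal plan, however, may need to see an outcome on one side before deciding how much to spend on the other.

**Proposition 8 (Splitting the budget is suboptimal).** *There is a chain of four variables, with unit costs and $B=3$, on which the smoothing recursion returns $48/9$ while $\mathrm{OPT}_{\rm hard}\ge49/9$.*

This does not affect their recursions for subsets, for filtering, or for penalties without a budget. For smoothing with a budget, no efficient repair exists unless $\mathbf P=\mathbf{NP}$.

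**Theorem 9 (Hardness on chains).** *Computing an optimal hard-budget plan is $\mathbf{NP}$-hard on chains with $d=6$ and costs in $\{1,2\}$.*

### 5.2 Complexity of Approximation

The $k$-Set Cover problem asks whether a universe can be covered by $k$ sets from a given family. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $h(k)N^{o(k)}$ for any computable $h$, where $N$ is the input length (Chen, Huang, Kanj, & Xia, 2006). Under randomized ETH, the same holds for randomized algorithms.

**Theorem 10 (The exponent is optimal).** *For all integers $1\le c\le k$, $k$-Set Cover reduces in polynomial time to $(1-\varepsilon)$-approximate subset selection on a star, with $\omega=c+1$ and $\varepsilon=c/(3k)$. Hence, under ETH, the running time in Theorem 4 cannot be improved to $h(\omega,\varepsilon)N^{o(\omega/\varepsilon)}$.*

**Theorem 11 (An additive term is necessary).** *Assume randomized ETH, and fix $0<\alpha\le1$. No polynomial-time algorithm achieves value $\alpha\,\mathrm{OPT}_{\rm hard}$ within the hard budget on all models with unit costs and treewidth at most three.*

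On this class of models, expected budgets thus admit an approximation scheme, while hard budgets admit no constant factor.

## 6. Applying the Algorithms to More General Settings

### 6.1 Scheduling Multiple Sensors

Suppose that $m$ sensors with unit costs run for $h$ time steps, and that the slices of $m$ simultaneous readings form a Markov chain. Then $\omega\le2m$, so Section 4 covers the running example for any fixed $m$.

The method also covers *filtering*. Here readings are made in time order, and the convex rewards on slice $t$ use only readings up to time $t$. Krause and Guestrin proposed a coordinate ascent heuristic for this problem.

**Proposition 12 (Filtering).** *In time $(mhd)^{O(m/\varepsilon)}$ one can find a filtering plan that reads each sensor at most $(1+\varepsilon)B$ times and is at least as valuable as every filtering plan that reads each sensor at most $B$ times.*

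*Proof.* Modify an optimal plan as follows. At the end of each time step, if it has made at least $m/\varepsilon$ readings since the last completed slice (or since the start), complete the current slice. This happens at most $\varepsilon B$ times and cannot reduce the value.

The posterior of the present and future is now determined by the last completed slice and at most $m/\varepsilon+2m$ later readings. These readings, the time and the remaining budgets form the state of a finite-horizon Markov decision process with $(mhd)^{O(m/\varepsilon)}$ states. The modified plan is a policy of this process, so backward induction does at least as well. □

### 6.2 Hidden Markov Models with Noisy Sensors

Now let $H_1,\dots,H_n$ be a hidden Markov chain with emissions $Y_1,\dots,Y_n$, all with at most $d$ values. Only the emissions can be observed, each at unit cost. Each $H_t$ has a decision-theoretic reward with utilities in $[0,1]$.

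The model is *$\gamma$-observable* if every emission matrix $O_t$ satisfies $\|(p-p')O_t\|_1\ge\gamma\|p-p'\|_1$ for all distributions $p,p'$ (Even-Dar, Kakade, & Mansour, 2007). An example is a sensor that reports the true state with probability $\gamma$ and a random state otherwise. The transitions may be arbitrary.

We use the filter stability theorem of Golowich, Moitra, and Rohatgi (2022, Theorem 1.3 and Section 4). There is an absolute constant $c$ with the following property. If $\ell\ge c\gamma^{-4}\log(d/\delta_0)$, then the Bayes filter that starts from the uniform distribution at time $t-\ell$ and reads $Y_{t-\ell+1},\dots,Y_t$ is within expected $\ell_1$-distance $\delta_0$ of $P(H_t\mid Y_1,\dots,Y_t)$.

**Theorem 13 (Noisy sensors).** *Let $0<\eta<1$. The budget and value guarantees of Theorems 4–6 hold for $\gamma$-observable hidden Markov models, with $W=n$, with $\omega=O(\gamma^{-4}\log(nd/\eta))$, and with a further loss of at most $\eta$ in value. For fixed $\gamma$ and $\varepsilon$ and inverse-polynomial $\eta$, the running time $(nd)^{O(\omega/\varepsilon)}$ is quasi-polynomial.*

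*Proof.* Put $\tau=\eta/(6n^2)$ and $\delta=\tau^2/(n+2)$. For each $t$, split the emissions into far and near blocks:
$$F^-=Y_{\le t-\ell},\quad N^-=Y_{t-\ell+1:t},\quad N^+=Y_{t+1:t+\ell},\quad F^+=Y_{>t+\ell}.$$

By filter stability, $P(H_t\mid F^-,N^-)$ is within expected distance $\delta_0$ of a function of $N^-$. It is therefore within $2\delta_0$ of its conditional mean $P(H_t\mid N^-)$. The entropies of two distributions on $d$ points differ by $O(d\sqrt{\|p-p'\|_1})$, so $I(H_t;F^-\mid N^-)=O(d\sqrt{\delta_0})$. The time-reversed model has the same emission matrices and obeys the same bound. Thus some $\ell=O(\gamma^{-4}\log(d/\delta))$ gives
$$I(H_t;F^-\mid N^-)\le\delta,\qquad I(H_{t+1};F^+\mid N^+)\le\delta.$$
A bound involving an empty far block is trivial.

By the Markov property, it follows that $I(H_t,N^+,F^+;F^-\mid N^-)\le\delta$ and $I(H_t,N^-;F^+\mid N^+)\le\delta$. The chain rule then yields
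$$I(Y_{t+1};F^-\mid N^-)\le\delta,\qquad I(H_t;F^-,F^+\mid N^-,N^+)\le2\delta. \tag{6}$$

Define a surrogate model by $\tilde P(y)=\prod_tP(y_t\mid y_{t-\ell:t-1})$, with $H_t$ drawn from $P(H_t\mid N^-,N^+)$. Conditionals on null events are chosen arbitrarily. By (6), the relative entropy from the true to the surrogate law of $(H_t,Y_1,\dots,Y_n)$ is at most $(n+2)\delta$. By Pinsker's inequality, their total variation distance is at most $\tau$.

The surrogate is an instance of Section 2. Its graph joins emissions at distance less than $2\ell$, so $\omega\le2\ell$. Its utilities $\mathbb E[U_t(a,H_t)\mid N^-,N^+]$ are defined on cliques.

Any plan can be run in either model, stopping if it sees evidence that is impossible in the model it was designed for. Hard budgets are preserved. For every decision rule, each expected utility changes by at most $\tau$, so the value changes by at most $2n\tau$. The expected cost changes by at most $n\tau$. Since $B\ge1$, running the plan with probability $1/(1+n\tau)$ restores an expected budget, at a loss of at most $n^2\tau$.

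Transfer an optimal plan to the surrogate, and transfer the computed plan back. The total loss is at most $2(2n\tau+n^2\tau)\le\eta$. □

## 7. Related Work

### 7.1 Value of Information in Graphical Models

Lemma 1 and recursion (1) generalize the chain decomposition of Krause and Guestrin (2009), whose extension to trees is exponential in the number of leaves. Radovilsky and Shimony (2008) approximate subset selection on trees for particular objectives. Mahalanabis and Štefankovič (2012) do so for squared error in Gaussian models of bounded treewidth. Both works concern non-adaptive selection.

### 7.2 Submodular Methods

Greedy algorithms have guarantees for submodular objectives (Krause & Guestrin, 2005) and adaptive submodular objectives (Golovin & Krause, 2011). Submodular surrogates give logarithmic guarantees for the cost of identifying a good decision (Chen et al., 2015). Decision-theoretic value of information is itself not submodular (Krause & Guestrin, 2009, Proposition 9).

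### 7.3 Sources of the Techniques

The closest precedent for Lemma 3 concerns the search for a marked vertex in a tree. Bose, Cardinal, Iacono, Koumoutsos, and Langerman (2020) insert extra queries to keep boundaries of size two. Berendsohn and Kozma (2022) use centroid queries and larger boundaries to obtain an approximation scheme. Lemma 3 adapts their idea to tree decompositions and to plans that work in many regions at once.

Program (2) is an occupation-measure program (Altman, 1999) for a branching process. Executing the independent parts of a relaxed solution in sequence is familiar from budgeted learning (Guha & Munagala, 2007). Discarding the least valuable part in Theorem 4 is in the spirit of Baker (1994). Theorem 13 follows Golowich et al. (2022) in replacing a long history by a short window. In their setting, all emissions are seen for free.

## 8. Conclusions

Exact conditional planning is hard even on chains. Near-optimal planning, however, is possible on all models of bounded observation width, with an unavoidable additive loss under hard budgets. A small investment in observing separators makes the problem local.

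The schemes have large exponents, and we have not evaluated them empirically. They do not cover non-convex rewards, such as the classification margin. It also remains open whether a purely multiplicative guarantee is possible for plans that may exceed a hard budget by a factor $1+\varepsilon$.

## Appendix A

Several constructions give a variable a nonnegative *prize* $\rho$, which may depend on its value. To do so, append an independent uniform sign $\xi$ to the variable. Offer actions $a\in\{-1,1\}$ with utility $a\xi\rho$. The reward is $\rho$ if the variable is observed, and $0$ otherwise. The graph does not change.

**Proof of Proposition 8.** Let $Z,Z'$ be independent and uniform on $\{0,1,2\}$. Take the chain $(Z,Z,Z',Z')$ with prizes $Z,2,2,Z'$. Observing the two middle variables and then the better end earns $4+\mathbb E\max(Z,Z')=49/9$.

If the recursion starts at an end, it earns at most $1+2+2=5$. Otherwise, by symmetry, it starts at the second variable, earns $2$, and learns $Z$. The splits $(2,0)$, $(1,1)$ and $(0,2)$ of the remaining budget are worth $Z$, $Z+2$ and $3$. It therefore returns $4+\mathbb E\max(Z,1)=48/9$. □

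**Proof of Theorem 9.** In Pandora's problem with nonobligatory inspection, $m$ boxes have independent values $Z_i$ and inspection costs $c_i\ge0$. A policy inspects boxes adaptively and then takes at most one box, inspected or not. Its payoff is the value taken minus the inspection costs. Finding an optimal policy is $\mathbf{NP}$-hard even for values in $\{0,\frac12,1\}$ (Fu, Li, & Liu, 2023, Theorem 3.2).

Let $M=m+\sum_ic_i$. For each box, create two adjacent copies of $Z_i$: a *lid* with cost $2$ and prize $M-c_i$, and a *content* with cost $1$ and prize $Z_i$. Add $m$ constant *fillers* with cost $2$ and prize $M$. Concatenate these independent blocks into a chain, and put $B=2m+1$. With signs included, $d=6$.

Call a plan *regular* if it observes some lids, then at most one content, and then enough fillers to reach $m$ observations of cost $2$. Treating the signs as coins, regular plans correspond to Pandora policies. Their value is $mM$ plus the expected payoff.

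Any feasible plan $\pi$ can be made regular. Follow it up to and including its first content, simulating its fillers, and then add the required fillers. In a run where $\pi$ makes $m$ observations of cost $2$, it observes at most one content, so the regular plan collects at least as much. In any other run, $\pi$ collects at most $(m-1)M+m=mM-\sum_ic_i$, which every regular plan attains. An optimal plan therefore yields an optimal Pandora policy. □

**Proof of Theorem 10.** Let $S_1,\dots,S_m$ be subsets of a nonempty universe $U$, with $m\ge k$. The center $Y$ of the star is uniform on $U\cup\{0\}$, where $0\notin U$, and has cost $c$. Leaf $i$ is the indicator of $Y\in S_i$, with cost $1$ and prize $1$. At the center, one may pass for utility $0$, or bet. With $a=k(|U|+1)$, the bet pays $a$ if $Y=0$ and $-a$ otherwise. Let $B=k$.

Given any evidence, $Y$ is uniform on its consistent values. The bet thus has positive expected utility only if $0$ is the only consistent value. So the value of a subset is its number of leaves, plus $k$ if it contains the center or its leaves cover $U$.

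If a cover of size $k$ exists, then $\mathrm{OPT}_{\rm sub}=2k$. A feasible subset whose leaves do not cover $U$ has value at most $2k-c<(1-\varepsilon)2k$. A $(1-\varepsilon)$-approximation therefore finds a cover whenever one exists. Finally, $\omega/\varepsilon\le6k$. □

**Proof of Theorem 11.** Take a Set Cover instance and the variable $Y$ from the previous proof. Let $q=\lceil6/\alpha\rceil$, and consider a complete $q$-ary tree of depth $k$. Besides $Y$, the model has the following variables.

- Each internal node $u$ has an independent uniform *pointer* $E_u$ to one of its children. Following the pointers from the root leads to a uniformly random *marked leaf*.
- Each node $u$ has a bit $F_u$ indicating whether it lies on this path. For a child $u'$ of $u$, the bit $F_{u'}$ is a function of $(F_u,E_u)$.
- Each internal node $u$ and set $S_i$ have a *test* $T_{u,i}=(E_u,\mathbf 1[Y\in S_i])$.
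- Each leaf $z$ has a *target* $Q_z=\mathbf 1[F_z=1\text{ and }Y=0]$.

The bags $\{Y,F_u,E_u\}$, $\{Y,F_u,E_u,F_{u'}\}$, $\{Y,E_u,T_{u,i}\}$ and $\{Y,F_z,Q_z\}$, arranged along the tree, give treewidth at most three. All costs are $1$, and $B=k$.

Let $M$ be the number of equally likely joint values of $Y$ and the pointers. At each target, one may pass for utility $0$, or bet. The bet pays $|U|+1$ if $Q_z=1$ and $-(|U|+1)M$ otherwise. It is profitable only when $Q_z=1$ is certain. Say that a run *wins* if it ends certain that some specific target equals $1$. The value of a plan is then $\Pr(\text{win}\mid Y=0)$. The model has size $2^{O(k)}N^{O(1)}$.

If $S_{i_1},\dots,S_{i_k}$ cover $U$, follow the marked path, observing $T_{u,i_t}$ at its $t$-th node $u$. This wins whenever $Y=0$, so $\mathrm{OPT}_{\rm hard}=1$.

We claim that, given $Y=0$, any feasible plan has probability at most $3/q$ of winning without using tests whose sets cover $U$. Fix its coins. Given $Y=0$, the plan is a decision tree of depth at most $k$ and branching at most $q$, in which observations of $Y$ do not branch.

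Suppose that the tests of a run leave some $y\in U$ uncovered. If the run neither observes $Y$ nor sees a target equal to $1$, then its evidence is consistent with $Y=y$, and it does not win. There are two remaining cases.

- At most $q^{k-1}$ runs observe $Y$, and each winning one identifies a single marked leaf.
- The decision tree queries at most $1+q+\dots+q^{k-1}\le2q^{k-1}$ distinct targets. Seeing a target equal to $1$ requires one of their leaves to be marked.

Winning without a cover thus requires the marked leaf to lie in a fixed set of at most $3q^{k-1}$ of the $q^k$ leaves. This proves the claim.

Now run the assumed algorithm on a sample of the model conditioned on $Y=0$. If a cover exists, the tests it uses exhibit one with probability at least $\alpha-3/q\ge\alpha/2$. Repetition gives a randomized algorithm for $k$-Set Cover with running time $2^{O(k)}N^{O(1)}$, contradicting randomized ETH. □

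## References

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM, 41*(1).

Berendsohn, B. A., & Kozma, L. (2022). Splay trees on trees. In *SODA*. arXiv:2010.00931.

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing, 25*(6).

Bose, P., Cardinal, J., Iacono, J., Koumoutsos, G., & Langerman, S. (2020). Competitive online search trees on trees. In *SODA*.

Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences, 72*(8).

Chen, Y., Javdani, S., Karbasi, A., Bagnell, J. A., Srinivasa, S., & Krause, A. (2015). Submodular surrogates for value of information. In *AAAI*.

Even-Dar, E., Kakade, S. M., & Mansour, Y. (2007). The value of observation for monitoring dynamic systems. In *IJCAI*.

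Fu, H., Li, J., & Liu, D. (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. In *STOC*. arXiv:2207.09545.

Golovin, D., & Krause, A. (2011). Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR, 42*.

Golowich, N., Moitra, A., & Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Guha, S., & Munagala, K. (2007). Approximation algorithms for budgeted learning problems. In *STOC*.

Howard, R. A. (1966). Information value theory. *IEEE Transactions on Systems Science and Cybernetics, 2*(1).

Krause, A., & Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. In *UAI*. arXiv:1207.1394.

Krause, A., & Guestrin, C. (2009). Optimal value of information in graphical models. *JAIR, 35*, 557–591. arXiv:1401.3474.

Mahalanabis, S., & Štefankovič, D. (2012). Subset selection for Gaussian Markov random fields. arXiv:1209.5991.

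Radovilsky, Y., & Shimony, S. E. (2008). Observation subset selection as local compilation of performance profiles. In *UAI*. arXiv:1206.3283.
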